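\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{{\mathbb R}}
\def\D{{\mathcal D}}
\def\K{{\mathcal K}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\e{\varepsilon}
\def\muL{\mu_{\mathrm L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Continuous Hands-off Control of Linear Systems\\ by Static State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a continuous, memoryless state feedback can stabilize an
undisturbed controllable linear system $\dot x=Ax+Bu$ of order $n$ while being
exactly zero most of the time.
First, with bounds on the input and the state and with free final time, we show
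that a single continuous feedback comes within any $\e>0$ of the maximum
hands-off ($L^0$-optimal) cost, on any given compact subset of the interior of
the set of feasible initial states.
Second, we consider exponentially stabilizing feedback with Lipschitz constant
$L$. Its sparsity rate is the worst-case fraction of a long time window in which
the control is nonzero.
If $n\ge2$ and $A\ne0$, a rate of $O(\log L/L)$ is attainable.
The rate is at least of order $1/L$ if $\tr A>0$, and at least of order
$\log L/L$ for a single-input unstable focus in the plane.
Third, we restrict these laws to be directionally differentiable at the origin,
as piecewise affine and homogeneous laws are.
Then a rate below one is attainable if and only if $A$ is not a nonnegative
multiple of the identity and either $n$ is even or $A$ has a negative real
eigenvalue.
In this class, hands-off feedback exists for the fourth-order integrator but not
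for the third-order one.
\end{abstract}

\section{Introduction}

Sparse solutions of underdetermined linear equations are usually sought by
minimizing a convex penalty.
LASSO \cite{Tib} uses the $\ell^1$ norm.
The elastic net (EN) \cite{ZH} adds the squared $\ell^2$ norm, which makes the
solution less sensitive to the data.
CLOT \cite{ACV} adds the $\ell^2$ norm itself, so that the penalty remains
homogeneous.

All three penalties have counterparts in control.
Nagahara, Quevedo and Ne\v{s}i\'c \cite{NQN} introduced the \emph{maximum
hands-off control}, which steers the state to the origin while being nonzero for
the shortest possible time.
For normal problems it is the $L^1$-optimal control, and it jumps between $0$
and $\pm1$.
They removed the jumps with an EN penalty, at some loss of sparsity.
Challapalli, Nagahara and Vidyasagar \cite{CNV} proposed the CLOT penalty to
reduce this loss, and added a bound on the norm of the state.
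See \cite{Survey} for a recent survey.

These controls are open-loop signals, and several ways of closing the loop are
known.
The self-triggered scheme of \cite{NQN} achieves a prescribed sparsity rate by
playing back stored open-loop controls.
Other approaches use a dynamic compensator in discrete time \cite{ZF}, a
receding horizon \cite{OIN}, or dynamic programming \cite{KKR}.
For sparsity across input channels, \cite{CPRT} handles the discontinuities of
the feedback by time dependence, sampling or hysteresis.
The general theory of state-constrained control provides nearly optimal static
feedback, but allows it to be discontinuous \cite{CRS}.

The feedback version of the goal of \cite{CNV} is a law $u=k(x)$ that is both
continuous and sparse, and perhaps also homogeneous, as the CLOT control is near
the origin.
There is a basic difficulty. If we put a dead zone into a stabilizing law, the
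drift may push the state out of the dead zone while the control pushes it back.
The state then settles just outside the dead zone, and the control is small but
never zero.
Pulse-width modulation avoids this, but it needs a clock, which a static law
does not have.

In this paper we determine what continuity costs, for controllable linear plants
without disturbances. The answer depends on the regularity demanded at the
origin.
\begin{enumerate}
\item \emph{Continuity alone costs arbitrarily little.}
Under the constraints of \cite{CNV}, with free final time, one continuous law is
within $\e$ of the best open-loop $L^0$ cost on any given compact subset of the
interior of the feasible set (Theorem~\ref{thm:opt}).
Normality is not assumed.
\item \emph{A Lipschitz constant $L$ costs a sparsity rate of at most
$O(\log L/L)$}, provided $n\ge2$ and $A\neq0$ (Theorem~\ref{thm:upper}).
This is optimal up to the logarithm when $\tr A>0$, and the logarithm is
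necessary for some plants (Theorem~\ref{thm:lower}).
\item \emph{Homogeneity can rule out sparsity in the worst case.}
We characterize the plants for which this happens, and the criterion involves
the parity of the order (Theorem~\ref{thm:parity}).
The obstruction also applies to piecewise affine laws and to the
receding-horizon CLOT law (Proposition~\ref{prop:ray}).
\end{enumerate}
To our knowledge these results are new.
The proofs borrow several classical ideas: dither \cite{ZS}, feedback built by
partitions of unity \cite{Art}, smoothing of Lyapunov functions \cite{LSW},
constraint tightening \cite{MSR}, eigenvector assignment \cite{Moo}, and the
volume argument behind entropy bounds \cite{CK}.
Our use of regions with transversal boundaries is related to the discontinuous
patchy feedback of \cite{AB}.

Section~\ref{sec:form} sets up the problem.
Sections~\ref{sec:opt}--\ref{sec:hom} state the three groups of results.
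Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.
The longer proofs are in the appendices.

\subsection*{Notation}

For a vector, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean,
$\ell^1$ and maximum norms. We write $r_+=\max\{r,0\}$.
The Lebesgue measure is $\muL$, and $\|B\|_*$ is the sum of the singular values
of $B$. For $u:[0,\infty)\to\R^m$,
\[
 \|u\|_0\triangleq\sum_{i=1}^m\muL\{t:u_i(t)\ne0\},\qquad
 \|u\|_1\triangleq\int_0^\infty|u(t)|_1\,dt .
\]
A map $k$ is \emph{homogeneous} if $k(rx)=rk(x)$ for all $r>0$.
A wedge product of vectors vanishes exactly when they are linearly dependent.
The constant $C$ may change from line to line.

\section{Problem Formulation}\label{sec:form}

Throughout, the plant is
\begin{equation}\label{eq:plant}
 \dot x(t)=Ax(t)+Bu(t),\qquad x(0)=\xi\in\R^n,\quad u(t)\in\R^m,
\end{equation}
and $(A,B)$ is controllable. The columns of $B$ are $b_1,\dots,b_m$.

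Fix $\theta>0$. A control is \emph{feasible} for $\xi$ if $x(t)\to0$ and
\begin{equation}\label{eq:con}
 |u(t)|_\infty\le1,\qquad |x(t)|\le\theta\qquad(t\ge0).
\end{equation}
Let $\D$ be the set of $\xi$ that have a feasible control.
To allow a penalty on slow convergence, fix a convex function
$q:\R^n\to[0,\infty)$ with $q(0)=0$. For $p=0,1$ put
\[
 J_p(u)\triangleq\|u\|_p+\int_0^\infty q(x(t))\,dt,\qquad
 V_p(\xi)\triangleq\inf\{J_p(u):u\text{ is feasible for }\xi\}.
\]
For $q=0$, $V_0$ is the maximum hands-off value and $V_1$ is the LASSO value,
both with free final time. Clearly $V_1\le V_0$.

By controllability, any $y$ can be steered to the origin in unit time with state
and control of size $O(|y|)$. Hence $\D$ is a convex neighborhood of the origin,
and $V_1$ is finite and convex on $\D$. Also, $V_1$ is unchanged if we admit
only controls that reach the origin in finite time and then vanish.

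For laws of finite gain we use a different measure of sparsity, because
trajectories of a Lipschitz system cannot reach an equilibrium in finite time.
For $L,\alpha>0$, let $\F(L,\alpha)$ be the set of $L$-Lipschitz maps
$k:\R^n\to\R^m$ with $k(0)=0$ such that, for some $C$, all solutions of
\eqref{eq:plant} with $u=k(x)$ satisfy
\[
 |x(t)|\le Ce^{-\alpha t}|\xi|\qquad(t\ge0).
\]
The constraints \eqref{eq:con} are not imposed here.
Let $\F$ be the union of the sets $\F(L,\alpha)$. Define
\[
 \tau_k(T)\triangleq\sup_{\xi}\,\muL\{t\in[0,T]:k(x(t))\ne0\},\qquad
 \rho(k)\triangleq\lim_{T\to\infty}\frac{\tau_k(T)}{T}.
\]
The limit exists because $\tau_k$ is subadditive. We call $\rho(k)\in[0,1]$ the
\emph{sparsity rate} of $k$. It is the rate introduced in \cite{NQN}, made
uniform over initial states.

\section{Continuous feedback with state constraints}\label{sec:opt}

\begin{theorem}\label{thm:opt}
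Let $\K\subset\inte\D$ be compact and let $\e>0$. There are an open set
$\Omega\supset\K\cup\{0\}$ contained in $\{|x|\le\theta\}$ and a continuous map
$k:\Omega\to[-1,1]^m$ with the following properties.
\begin{enumerate}
\item[(a)] $k(0)=0$, and $k$ is locally Lipschitz on $\Omega\setminus\{0\}$.
\item[(b)] Under $u=k(x)$, the set $\Omega$ is forward invariant, solutions are
unique in forward time, and the origin is asymptotically stable and attracts
$\Omega$.
\item[(c)] For every $\xi\in\K$, the continuous signal $u(t)=k(x(t))$ is
feasible and
\[
 J_0(u)\le V_1(\xi)+\e\le V_0(\xi)+\e .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}.
It follows that $V_0=V_1$ on $\inte\D$. Equalities of this kind are familiar for
open-loop controls \cite{NQN,IN}. What is new is that one continuous static law
approaches the common value, even when the $L^1$-optimal control has singular or
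boundary arcs on which it is not sparse.

The law is explicit in terms of a Lyapunov function $W$ that exceeds $V_1$ by
very little on $\K$. With $\sigma_i=\nabla W\cdot b_i$, it is
\begin{equation}\label{eq:law}
 k_i=-a(W)\sign(\sigma_i)\,
 \min\Bigl\{1,\ \Lambda(W)\bigl(|\sigma_i|-(1-\gamma)-\zeta(W)\bigr)_+\Bigr\}.
\end{equation}
Here $\gamma$ is small, $\Lambda$ is large, and $a=1$ except near the origin.
This is a saturated soft threshold, like the EN control of \cite{NQN}.
The difference is the term $\zeta(W)$, a small and steep triangular wave.
Since $W$ decreases along trajectories, it serves as the missing clock.

\section{Limiting behavior of the sparsity rate}\label{sec:rate}

The law \eqref{eq:law} need not be Lipschitz at the origin. We now bound the
Lipschitz constant and ask how small the sparsity rate can be.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] Let $n\ge2$, $A\ne0$ and $\alpha>0$. There is $C$ such that, for all
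sufficiently large $L$, some $k\in\F(L,\alpha)$ satisfies
\[
 \tau_k(T)\le C(1+T)\frac{\log L}{L}\quad\text{for all }T>0.
\]
In particular, $\rho(k)\le C\log L/L$.
\item[(b)] If $A=0$, or if $n=1$ and $A>0$, then $\rho(k)=1$ for every $k\in\F$.
\end{enumerate}
\end{theorem}

The remaining case is $n=1$ and $A<0$, where $k=0$ is stabilizing.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Every $k\in\F(L,\alpha)$ satisfies
\[
 \rho(k)\ge\frac{\tr A+n\alpha}{L\,\|B\|_*}.
\]
\item[(b)] Let $n=2$ and $m=1$, and let $A$ have eigenvalues $\mu\pm i\omega$
with $\mu,\omega>0$. There are $c,L_0>0$, depending only on the plant, such that
$\rho(k)\ge c\log L/L$ for all $L\ge L_0$, $\alpha>0$ and $k\in\F(L,\alpha)$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:upper}(a) is optimal up to the logarithm whenever
$\tr A+n\alpha>0$, and for the plants in (b) it is optimal up to a constant.
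The upper bound is also compatible with the constraints.

\begin{corollary}\label{cor:con}
Let $n\ge2$ and $A\ne0$, and let $\K\subset\inte\D$ be compact. There is $C$
such that, for all large $L$, some $L$-Lipschitz and locally exponentially
stabilizing law produces from every $\xi\in\K$ a feasible control with
\[
 \limsup_{T\to\infty}\frac1T\,\muL\{t\in[0,T]:u(t)\ne0\}\le C\,\frac{\log L}{L}.
\]
\end{corollary}

The main construction is given in Appendix~\ref{app:lens}, and the three results
are proved in Appendix~\ref{app:rate}.

\section{Homogeneous and piecewise affine feedback}\label{sec:hom}

The laws of Theorem~\ref{thm:upper} satisfy $k(2x)=2k(x)$, but they need not be
homogeneous. For some plants they cannot be.
Call $k$ \emph{directionally differentiable at the origin} if
$\lim_{r\downarrow0}k(rx)/r$ exists for every $x$.
A law in $\F$ has this property if it is homogeneous, piecewise affine or
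semialgebraic.

\begin{theorem}\label{thm:parity}
The following are equivalent.
\begin{enumerate}
\item[(i)] Some $k\in\F$ is directionally differentiable at the origin and has
$\rho(k)<1$.
\item[(ii)] There are $\alpha,C>0$ such that, for all large $L$, some
homogeneous $k\in\F(L,\alpha)$ has $\rho(k)\le C\log L/L$.
\item[(iii)] $A$ is not a nonnegative multiple of the identity, and either $n$
is even or $A$ has a negative real eigenvalue.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:parity}.
In particular, the infimum of $\rho$ over this class is always $0$ or $1$.
For laws that are exactly homogeneous near the origin, the obstruction is
visible on a single trajectory and needs no Lipschitz condition.

\begin{proposition}\label{prop:ray}
Let $n$ be odd, and suppose that $A$ has no negative real eigenvalue. Let $k$ be
continuous and asymptotically stabilizing, and let it agree with a homogeneous
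map near the origin. Then there is a closed-loop trajectory $e^{st}v$, $s<0$,
along which the control never vanishes.
\end{proposition}

\begin{proof}
The hairy ball theorem, applied on a small sphere, gives $v\neq0$ and $s\in\R$
with $Av+Bk(v)=sv$. By homogeneity the motion on the segment from $0$ to $v$ is
$\dot x=sx$, so $s<0$. If $k(v)=0$, then $s$ is an eigenvalue of $A$, which is
excluded.
\end{proof}

The homogeneity assumption holds for every continuous piecewise affine law with
finitely many polyhedral pieces and $k(0)=0$, such as a ReLU network of any
size.
It also holds for the receding-horizon CLOT law, by which we mean the first
sample $\hat u_0(x)$ of the discretized CLOT problem of \cite{CNV}, applied in
continuous time.
To see this, assume that the sampled plant is controllable over the horizon, and
omit the inequality constraints. Two minimizers must be proportional, by the
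equality case of the triangle inequality for the $\ell^2$ norm. The terminal
condition then makes them equal. So the minimizer is unique, and hence
continuous and homogeneous in the initial state. For small initial states it
satisfies the omitted constraints.

\section{Examples}\label{sec:ex}

\subsection{Details of the plants}

Table~\ref{tab} applies Theorems~\ref{thm:upper} and~\ref{thm:parity} to
single-input plants. The last two pole configurations are taken from \cite{CNV}.
Theorem~\ref{thm:opt} applies to every row.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Poles} & \textbf{All laws in $\F$} & \textbf{Homogeneous laws in $\F$}\\
\hline
$0$ & 1 & 1\\
$0,0$ & 0 & 0\\
$0,0,0$ & 0 & 1\\
$0,\pm i$ & 0 & 1\\
$0,0,-1$ & 0 & 0\\
$0,0,0,0$ & 0 & 0\\
$0,0,0,0,\pm i$ & 0 & 0\\
\hline
\end{tabular}
\caption{Infimum of the sparsity rate over two classes of feedback.}
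\label{tab}
\end{table}

\subsection{Comparison of the double and triple integrators}

For $\ddot y=u$, put $s=\dot y/y$ and consider the piecewise linear law
\[
 u=-\ell\,y\,\bigl(\min\{2-s,\ s+1\}\bigr)_+ ,
\]
with $u=0$ when $y=0$. For large $\ell$ the state turns around the origin.
In each half-turn it coasts for time $3/2$, during which $|y|$ is halved.
The control is then on for time
\[
 \int_{-1}^2\frac{ds}{s^2+\ell\min\{2-s,s+1\}}=\frac{2\log\ell+O(1)}{\ell}.
\]
So the law is stabilizing, and $\rho=(4/3+o(1))\log\ell/\ell$.

For $y^{(3)}=u$ and a continuous homogeneous law $k$, the ray through
$(y,\dot y,\ddot y)=(1,s,s^2)$ is invariant exactly when $k(1,s,s^2)=s^3$.
The left side is $O(1+s^2)$, so this equation has a real root. Stability forces
$s<0$, and the control is then always on along that ray.

\section{Conclusions}\label{sec:concl}

With free final time, a continuous static feedback can be almost as sparse as
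the best open-loop control, under both input and state constraints. With a
Lipschitz constant $L$, a rate of $O(\log L/L)$ is attainable whenever $n\ge2$
and $A\neq0$. For homogeneous laws there is also a topological obstruction,
which we have characterized.

Several questions remain. Theorem~\ref{thm:opt} gives no bound on the steepness
of the law or on the number of pulses. We do not know exactly which plants
require the factor $\log L$. The obstruction concerns the worst trajectory, and
says nothing about typical ones. Disturbances and measurement noise have not
been considered.

\appendix

\section{Preliminaries}

\subsection{Standard facts}

\begin{itemize}
\item If $U:\R^n\to\R$ is convex, then its directional derivative is
$U'(x;v)=\max_{p\in\partial U(x)}p\cdot v$, and this is upper semicontinuous in
$(x,v)$ \cite{Roc}.
\item (Hairy ball theorem \cite{Mil}.) If $n$ is odd and $f$ is a continuous map
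from the unit sphere of $\R^n$ to $\R^n$, then $f(v)=sv$ for some unit vector
$v$ and some $s\in\R$.
\item (Liouville's formula \cite{AC}.) The flow $\Phi_t$ of a Lipschitz vector
field $f$ is bi-Lipschitz, and for almost every $\xi$,
$\det D\Phi_T(\xi)=\exp\int_0^T\operatorname{div}f(\Phi_t\xi)\,dt$.
\end{itemize}

\subsection{A nearly optimal Lyapunov function}

\begin{lemma}\label{lem:clf}
Let $\K\subset\inte\D$ be compact and nonempty, and let $0<\e<1$. There are an
open set $O\subset\{|x|\le\theta\}$ containing $\K\cup\{0\}$, constants $c,C>0$,
and a continuous function $W:O\to[0,\infty)$ with $W(0)=0$, such that
$\{W\le c\}$ is compact and $W\le V_1+\e<c$ on $\K$.
On $O\setminus\{0\}$ the function $W$ is smooth, $|x|\le CW$, $|\nabla W|\le C$,
and
\begin{equation}\label{eq:hj}
 \nabla W\cdot Ax+q(x)-\sum_{i=1}^m\bigl(|\nabla W\cdot b_i|-1\bigr)_+<0 .
\end{equation}
\end{lemma}

\begin{proof}
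\emph{Step 1: tightening.} For $\delta,\beta\in(0,1)$, let $G(y)$ be the infimum
of
\[
 \int_0^\infty\bigl(|u|_1+q(x)+\beta|x|\bigr)\,dt
\]
over trajectories that start at $y$, tend to $0$, and satisfy
$|u|_\infty\le1-\delta$ and $|x|\le(1-\delta)\theta$. Put $G(y)=\infty$ if there
are none. Then $G$ is convex, finite on $(1-\delta)\D$, and zero at $0$.
Since $|y|\le\int_0^\infty|\dot x|\,dt$, it is at least a positive multiple of
$|y|$.

Choose $\delta$ so that $\K\subset(1-\delta)\inte\D$ and
$V_1(\xi/(1-\delta))<V_1(\xi)+\e/2$ on $\K$. Scaling finite-time transfers by
$1-\delta$ shows that $\lim_{\beta\downarrow0}G(\xi)\le V_1(\xi/(1-\delta))$.
Both $G$ and $V_1$ are continuous on $\K$, and $G$ is monotone in $\beta$. By
compactness we can fix $\beta$ with $G<V_1+\e/2$ on $\K$.

\emph{Step 2: a convex Lyapunov function.} Choose a gain $K$ and a norm $\nu$
with $\nu(e^{(A+BK)t}z)\le e^{-t}\nu(z)$. For a large constant $R$ put
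\begin{equation}\label{eq:U}
 U(x)=\inf_y\{G(y)+R\,\nu(x-y)\}.
\end{equation}
This function is convex and Lipschitz, and $c'|x|\le U\le G$ for some $c'>0$.
Let $c=\max_\K V_1+2$ and $O=\{U<c+2\}$.

Let $x\in O$, and let $h>0$ be small. Choose a decomposition $x=y+z$ that is
optimal in \eqref{eq:U} within $h^2/2$. Choose a pair $(y(t),v(t))$ that is
optimal for $G(y)$ within $h^2/2$. Put
\[
 z(t)=e^{(A+BK)t}z,\qquad x(t)=y(t)+z(t),\qquad u(t)=v(t)+Kz(t).
\]
Since $\nu(z(t))\le(c+2)/R$, the pair $(x(t),u(t))$ satisfies \eqref{eq:con}
when $R$ is large. In particular $O\subset\{|x|\le\theta\}$.
We also take $R$ so large that $|Kz|_1+(L_q+1)|z|\le R\nu(z)$ for all $z$, where
$L_q$ is a Lipschitz constant of $q$ on this ball.
As $\nu(z(h))+\int_0^h\nu(z(t))\,dt\le\nu(z)$, we obtain
\[
 U(x(h))+\int_0^h\bigl(|u|_1+q(x(t))+\beta|x(t)|\bigr)\,dt\le U(x)+h^2 .
\]
Along a sequence $h\to0$, the averages of $u$ over $[0,h]$ converge to some
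$w\in[-1,1]^m$, and $x(h)=x+h(Ax+Bw)+o(h)$. Therefore
\begin{equation}\label{eq:dec}
 U'(x;Ax+Bw)+|w|_1+q(x)\le-\beta|x| .
\end{equation}

\emph{Step 3: selection.} The left side of \eqref{eq:dec} is upper
semicontinuous in $x$ and convex in $w$. Hence a partition of unity gives a
smooth map $w:O\setminus\{0\}\to[-1,1]^m$ such that
\begin{equation}\label{eq:sel}
 p\cdot(Ax+Bw(x))+|w(x)|_1+q(x)\le-\tfrac12\beta|x|
 \qquad\text{for all }p\in\partial U(x).
\end{equation}

\emph{Step 4: smoothing.} Let $(\chi_j)_{j\ge1}$ be a locally finite smooth
partition of unity on $O\setminus\{0\}$ with compact supports, and let $\eta>0$.
The gradient of a mollification of $U$ is an average of nearby gradients, and
\eqref{eq:sel} is affine in $p$. So we can choose mollifications $U_j$ such
that, on $\supp\chi_j$, the vector $p=\nabla U_j$ satisfies \eqref{eq:sel} with
$\beta/3$ in place of $\beta/2$, and
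$|U_j-U|(1+|\nabla\chi_j|)\le2^{-j}\eta|x|$.

Put $W=\sum_j\chi_jU_j$ and $W(0)=0$. Then $|W-U|\le\eta|x|$, and
\[
 \nabla W=\sum_j\chi_j\nabla U_j+\sum_j(U_j-U)\nabla\chi_j ,
\]
where the last sum has norm at most $\eta|x|$. For small $\eta$, the vector
$p=\nabla W$ satisfies \eqref{eq:sel} with $\beta/4$. Minimizing over
$w\in[-1,1]^m$ gives \eqref{eq:hj}. The other claims follow if $\eta<c'/2$ and
$\eta\theta<\e/2$. In particular, $\{W\le c\}$ is a closed subset of the compact
set $\{U\le c+1\}\subset O$.
\end{proof}

\subsection{Choice of a linear gain}

\begin{lemma}\label{lem:gain}
Suppose that $A$ is not a multiple of the identity, and let $\alpha>0$.
\begin{enumerate}
\item[(a)] There is $K$ such that $F=A+BK$ has its spectrum in
$\{\operatorname{Re}s<-\alpha\}$, and along every nonzero solution of
$\dot x=Fx$ the product $Ax\wedge Fx$ vanishes only at isolated times.
\item[(b)] If $n\ge4$ is even, the same holds with $x\wedge Ax\wedge Fx$ in
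place of $Ax\wedge Fx$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\operatorname{Re}s<-\alpha-\|A\|$ put $w(s,\eta)=(sI-A)^{-1}B\eta$. If
$Kw=\eta$, then $Fw=sw$. By controllability these vectors span the whole space,
for real as well as for complex parameters.
Moreover $w\wedge Aw\not\equiv0$. Otherwise every nonzero $B\eta=(sI-A)w$ would
be an eigenvector of $A$. The range of $B$ would then lie in one eigenspace, and
$A$ would be a multiple of the identity.
By analyticity in $t$, it suffices in both parts to show that the product does
not vanish identically along a nonzero solution.

(a) A nonzero analytic function is nonzero on a dense open set. So we can choose
real pairs $(s_j,\eta_j)$, $1\le j\le n$, one after another, such that the $s_j$
are distinct, the $w_j=w(s_j,\eta_j)$ are independent, and
$w_j\wedge Aw_j\neq0$. Define $K$ by $Kw_j=\eta_j$. The direction of any nonzero
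solution converges to that of some $\pm w_j$, and $Aw_j\wedge Fw_j\ne0$.

(b) Recall that if $\Gamma$ is holomorphic on a connected domain and
$\Gamma(z,\bar z)=0$ for $z$ in an open set, then $\Gamma\equiv0$. Thus an
identity in $w$ and $\bar w$ on an open set of parameters remains true when
$\bar w$ is replaced by an arbitrary $w(s',\eta')$.
Since these vectors span and $n\ge3$, it follows that
$w\wedge Aw\wedge\bar w\ne0$ on a dense open set. For the same reason, $w$ and
$\bar w$ are independent modulo any given real subspace of codimension at least
two, on a dense open set.

We can therefore choose pairs $(s_j,\eta_j)$, $1\le j\le n/2$, such that the
$s_j$ are nonreal with distinct real parts, $w_j\wedge Aw_j\wedge\bar w_j\ne0$,
and $\R^n$ is the direct sum of the planes
$E_j=\operatorname{span}\{\operatorname{Re}w_j,\operatorname{Im}w_j\}$.
Define the real matrix $K$ by $Kw_j=\eta_j$.
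The direction of a nonzero solution accumulates at every direction of some
$E_j$. If $x\wedge Ax\wedge Fx$ vanished along the solution, it would vanish on
$E_j$. But $x$ and $Fx$ span $E_j$ for every nonzero $x\in E_j$, so we would
have $AE_j\subset E_j$. This contradicts $w_j\wedge Aw_j\wedge\bar w_j\ne0$.
\end{proof}

\section{Proof of near-optimality}\label{app:opt}

We prove Theorem~\ref{thm:opt}. We may assume that $\K$ is nonempty and $\e<1$.
Take $W$ from Lemma~\ref{lem:clf} and put $\Omega=\{W<c\}$.

\emph{Amplitude.} There is $C_1$ with $\nabla W\cdot Ax+q\le C_1W$. Fix
$\gamma\in(0,1/2)$ and $s_0>0$ with $C_1s_0<\gamma$. Put
$a(s)=\min\{1,\sqrt{s/s_0}\}$ and
\[
 H=\nabla W\cdot Ax+q-a(W)\sum_i\bigl(|\sigma_i|-(1-\gamma)\bigr)_+ .
\]
We claim that $H<0$ on $O\setminus\{0\}$. If $W\ge s_0$, this follows from
\eqref{eq:hj}. If $\nabla W\cdot Ax+q<0$, it is trivial. In the remaining case,
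\eqref{eq:hj} shows that some $|\sigma_i|>1$, so
$H\le C_1W-\gamma\sqrt{W/s_0}<0$.

\emph{The law.} For $j\ge0$ let $I_j=[2^{-j-1}c,2^{-j}c]$. The shell
$S_j=W^{-1}(I_j)$ is a compact subset of $O\setminus\{0\}$. Choose
$\eta_j,M_j>0$ such that, on $S_j$,
\[
 H\le-2\eta_j,\qquad
 |\nabla\sigma_i\cdot(Ax+Bu)|\le M_j\quad\text{for all $i$ and }|u|_\infty\le1 .
\]
Put $\delta_j=\eta_j/(2m)$. On $I_j$, let the graph of $\zeta$ consist of $N_j$
equal symmetric triangular teeth of height $\delta_j$, with $\zeta=0$ at both
ends. Take $N_j$ so large that the slopes have modulus at least
$(M_j+1)/\eta_j$. Let $\Lambda$ be locally Lipschitz on $(0,c]$, with
\[
 \Lambda\ge\max\{1/\delta_j,\ 2^{j+2}mN_j/\e\}\quad\text{on }I_j .
\]
Define $k$ by \eqref{eq:law}, and put $k(0)=0$. Each $k_i$ vanishes where
$|\sigma_i|\le1-\gamma$, so $k$ is locally Lipschitz off the origin. It is
continuous at the origin because $|k_i|\le a(W)$.

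\emph{Stability.} On $S_j$ we have $|k_i|=a(W)$ whenever
$|\sigma_i|-(1-\gamma)\ge2\delta_j$. Hence, along the closed loop,
\begin{equation}\label{eq:Wdot}
\begin{split}
 \dot W+q+(1-\gamma)|k|_1
 &=\nabla W\cdot Ax+q-\sum_i|k_i|\bigl(|\sigma_i|-(1-\gamma)\bigr)\\
 &\le H+2m\delta_j\le-\eta_j .
\end{split}
\end{equation}
So $W$ decreases strictly off the origin, and each shell is left in finite time.
A solution that reaches the origin stays there. This proves (b) and feasibility.

\emph{Cost.} Put $g_i=|\sigma_i|-(1-\gamma)-\zeta(W)$. We have $0<|k_i|<a(W)$
only when $0<g_i<1/\Lambda(W)$.
A trajectory passes over each side of each tooth at most once. During such a
passage in $S_j$, the function $\zeta(W)$ is monotone in time with speed at
least $M_j+1$, while $|\sigma_i|$ has speed at most $M_j$. So $g_i$ is monotone
with speed at least one. Summed over $i$, the time during which $0<|k_i|<a(W)$
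is therefore at most
\[
 \sum_{j\ge0}\frac{2mN_j}{\min_{I_j}\Lambda}\le\e .
\]
At all other times before the origin is reached, $|k_i|/a(W)$ is the indicator
of $\{k_i\ne0\}$. Using \eqref{eq:Wdot} and $a\le1$, we get
\[
 J_0(u)\le\e+\int_{\{x(t)\ne0\}}\Bigl(\frac{|k|_1}{a(W)}+q\Bigr)dt
 \le\e+\frac1{1-\gamma}\int_0^{W(\xi)}\frac{ds}{a(s)}
 \le\e+\frac{W(\xi)+s_0}{1-\gamma}.
\]
For small $\gamma$ and $s_0$ this is at most $V_1(\xi)+3\e$ on $\K$. Replacing
$\e$ by $\e/3$ completes the proof. \qed

\section{Construction of sparse Lipschitz feedback}\label{app:lens}

We start from a stabilizing law $\kappa$, switch it off on part of the state
space, and amplify it on the rest. The boundary between the two parts is built
from pieces that the drift and the control cross in the same direction, so that
no trajectory can linger near it.

Let $n\ge2$. Let $\G$ be either the group of all dilations $x\mapsto rx$, $r>0$,
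or the subgroup of dilations by integer powers of $2$. The quotient
$M=(\R^n\setminus\{0\})/\G$ is a compact manifold, namely $S^{n-1}$ or
$S^{n-1}\times S^1$. Fix a Riemannian metric on it.
Let $\kappa:\R^n\setminus\{0\}\to\R^m$ be smooth, with $\kappa(rx)=r\kappa(x)$
for the dilations in $\G$. The fields $Ax$ and $B\kappa(x)$ induce vector fields
$X$ and $Y$ on $M$. Put $F=X+Y$ and
\[
 Z=\{p\in M:\ \vartheta X(p)+(1-\vartheta)Y(p)=0
 \text{ for some }\vartheta\in[0,1]\}.
\]
This is the compact set where the two fields are opposite or one of them
vanishes.

A \emph{gauge} is a smooth function $W$ on $\R^n\setminus\{0\}$ such that
$W-\log|x|$ is $\G$-invariant, and hence bounded. We write $XW=\nabla W\cdot Ax$,
$YW=\nabla W\cdot B\kappa$ and $FW=XW+YW$. These are functions on $M$. They
include the radial growth, so $XW$ need not vanish where $X$ does.

\begin{proposition}\label{prop:lens}
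Let $\alpha>0$, and suppose that $FW_0<-\alpha$ on $M$ for some gauge $W_0$.
Suppose that $Z$ is the disjoint union of compact sets $Z_0$ and $Z_1$ such that
\begin{enumerate}
\item[(H0)] $X=Y=0$ and $XW_0<-\alpha$ on $Z_0$;
\item[(H1)] every orbit of $F$ lies in $Z_1$ only for a null set of times.
\end{enumerate}
Then there are a gauge $W$ with $FW<-\alpha$, a Lipschitz function
$d:M\to[0,\infty)$ and a constant $C$ with the following property.
For all large $\ell$, the law $k=\ell d\kappa$, with $k(0)=0$, belongs to
$\F(C\ell,\alpha)$ and satisfies
\[
 XW+\ell d\,YW<-\alpha,\qquad \tau_k(T)\le C(1+T)\frac{\log\ell}{\ell}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: adjusting the gauge on $Z$.}
By (H1), $F\ne0$ on $Z_1$. On $Z_1$ we therefore have $\vartheta\ne1/2$,
$Y=\lambda F$ and $X=(1-\lambda)F$, where $\lambda=\vartheta/(2\vartheta-1)$.
The function $\lambda$ is continuous and takes no value in $(0,1)$. So $Z$ is
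the disjoint union of the compact sets
\[
 Z_{\rm on}=\{p\in Z_1:\lambda\ge1\},\qquad
 Z_{\rm off}=Z_0\cup\{p\in Z_1:\lambda\le0\}.
\]

Fix $R>1+\alpha+\max_M(|XW_0|+|YW_0|)$, and let $\Phi_t$ be the flow of $F$.
Take a decreasing sequence of smooth functions $g:M\to[0,R]$ that equal $R$ on
$Z_1$ and tend to zero elsewhere. By (H1) the averages
$\bar g=\int_0^1g\circ\Phi_t\,dt$ decrease to zero pointwise, and hence
uniformly by Dini's theorem. Fix $g$ with $\bar g<1$ and $FW_0+\bar g<-\alpha$.
The function
\[
 \psi=\int_0^1(1-t)\,g\circ\Phi_t\,dt
\]
satisfies $F\psi=\bar g-g$, which is at most $1-R$ on $Z_1$. Thus
$Y\psi\le1-R$ on $Z_{\rm on}$, and $X\psi\le1-R$ on $Z_{\rm off}\setminus Z_0$.
On $Z_0$ we have $X\psi=0$. So the gauge $W_1=W_0+\psi$ satisfies
\[
 FW_1<-\alpha\text{ on }M,\qquad YW_1<0\text{ on }Z_{\rm on},\qquad
 XW_1<-\alpha\text{ on }Z_{\rm off}.
\]

\emph{Step 2: a resting set met by every orbit of $Y$.}
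If $p\notin Z$, some covector is positive on both $X(p)$ and $Y(p)$. Hence there
are coordinates $(z_1,z')$ centered at $p$, on a neighborhood disjoint from $Z$,
with $Xz_1\ge2$ and $Yz_1\ge2$. Call such a neighborhood a \emph{box}.

Let $Q$ be a compact neighborhood of $Z_{\rm off}$, disjoint from $Z_{\rm on}$,
on which $XW_1<-\alpha$. An orbit of $Y$ cannot stay in $Z_{\rm on}$, since it
would be a reparametrized orbit of $F$, contrary to (H1). So at some positive
time it lies either in the interior of $Q$ or outside $Z$. In the second case,
take a box at that point and a small disc $\{z_1=0,\ |z'|\le r\}$ in it. The
orbit crosses the disc transversally at its center.
In either case, all nearby orbits meet $Q$ or the disc at a nearby time.
By compactness, there are finitely many discs $D_j$ and a time $S_0$ such that
every orbit of $Y$ meets
\[
 Q'=Q\cup\bigcup\nolimits_jD_j
\]
during $[0,S_0]$. Note that $Q'$ is disjoint from $Z_{\rm on}$.

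Let $\chi_j$ be a smooth function with values in $[0,1]$, compactly supported in
the $j$th box and equal to one on $D_j$. Let $z_1^{(j)}$ be the first coordinate
of that box. Put
\[
 W=W_1-\eta\sum_j\chi_j\tanh\bigl(R'z_1^{(j)}/\eta\bigr).
\]
The derivative of the $j$th added term along $X$ or $Y$ is at most $C\eta$
everywhere, and at most $C\eta-2R'$ on $D_j$. Here $C$ does not depend on $R'$
or $\eta$. For large $R'$ and small $\eta$ we obtain
\begin{equation}\label{eq:three}
 FW<-\alpha\text{ on }M,\qquad YW<0\text{ on }Z_{\rm on},\qquad
 XW<-\alpha\text{ on }Q'.
\end{equation}

\emph{Step 3: the function $d$.}
By \eqref{eq:three}, the compact sets
\[
 G_{\rm off}=Q'\cup\{YW\ge0\},\qquad
 G_{\rm on}=Z_{\rm on}\cup\{XW\ge-\alpha\}
\]
are disjoint. Their union contains $Z$. Choose a smooth function $\varphi$ on
$M$ that is negative on $G_{\rm off}$ and positive on $G_{\rm on}$.

At each point of $\{\varphi=0\}$ choose a box disjoint from
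$G_{\rm off}\cup G_{\rm on}$, so small that the derivatives of $|z'|^2$ along
$X$ and $Y$ have modulus at most one. On the box, the functions
\[
 f_{\rm in}=r+z_1-|z'|^2,\qquad f_{\rm out}=r-z_1-|z'|^2
\]
then satisfy
\begin{equation}\label{eq:faces}
 Xf_{\rm in}\ge1,\quad Yf_{\rm in}\ge1,\qquad
 Xf_{\rm out}\le-1,\quad Yf_{\rm out}\le-1 .
\end{equation}
Put $f=\min\{f_{\rm in},f_{\rm out}\}$, and choose $r>0$ so small that
$\{f\ge0\}$ is a compact subset of the box. We call $\{f>0\}$ a \emph{lens}.
Finitely many lenses $\{f_j>0\}$ cover $\{\varphi=0\}$. Extend each $(f_j)_+$ by
zero and define
\[
 d=\varphi_++\sum_j(f_j)_+ .
\]
This function is Lipschitz, and its support is disjoint from $G_{\rm off}$. It
is positive on the compact set $\{\varphi\ge0\}$, so $d\ge c_0>0$ there.
The set $\{d>0\}$ is the union of $\{\varphi\ge0\}$ and the lenses.

The law $k=\ell d\kappa$ is $O(\ell)$-Lipschitz on a fixed annulus and satisfies
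$k(2x)=2k(x)$. Hence it is $O(\ell)$-Lipschitz on $\R^n$.

\emph{Step 4: stability.}
On $\supp d$ we have $YW\le-c_1<0$. Outside $G_{\rm on}$ we have $XW<-\alpha$
and $d\,YW\le0$. On $G_{\rm on}$ we have $\ell d\,YW\le-\ell c_0c_1$. So
$\dot W=XW+\ell d\,YW<-\alpha$ everywhere when $\ell$ is large. This gives
$|x(t)|\le Ce^{-\alpha t}|\xi|$, with $C$ independent of $\ell$.

\emph{Step 5: a change of time.}
If $d\equiv0$, the proof is complete. Otherwise, let $p(t)$ be the projection of
a nonzero trajectory to $M$, and put $s(t)=\int_0^t(1+\ell d)\,dt'$. Then
\[
 \frac{dp}{ds}=\vartheta X+(1-\vartheta)Y,\qquad
 \vartheta=\frac{dt}{ds}\in(0,1].
\]
So the speed in the variable $s$ has a bound $v$ independent of $\ell$. We claim
that
\begin{equation}\label{eq:s}
 s(T)\le C(1+T),
\end{equation}
with $C$ independent of $\ell$ and of the trajectory.

Consider an $s$-interval of length $S_0+1$, and let $\Delta=\int\vartheta\,ds$
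be its duration in real time. By Gronwall's inequality, $p$ stays within
$C'\Delta$ of the orbit of $Y$ with the same starting point. Let $2\delta>0$ be
the distance between $Q'$ and $\supp d$.
If $C'\Delta<\delta$, then $p$ comes within $\delta$ of $Q'$ during the first
$S_0$ units of $s$. It then stays outside $\supp d$, where $\vartheta=1$, for at
least $\delta/v$ units. In all cases
$\Delta\ge\min\{\delta/C',\delta/v,1\}$, which proves \eqref{eq:s}.

\emph{Step 6: the time during which the control is on.}
The time spent in $\{\varphi\ge0\}$ during $[0,T]$ is at most $s(T)/(\ell c_0)$.

Consider one visit to a lens. During the visit $z_1$ increases. By
\eqref{eq:faces} and $d\ge f$, the function $f$ increases with speed at least
$1+\ell f$ while $z_1<0$, and decreases with speed at least $1+\ell f$ while
$z_1>0$. So the visit lasts at most
\[
 2\int_0^r\frac{df}{1+\ell f}=\frac2\ell\log(1+\ell r).
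\]
It ends with $f_{\rm out}=0$, and $f_{\rm out}$ keeps decreasing as long as $p$
is in the box. A new visit is therefore possible only after $p$ has left the
box, which takes a fixed positive amount of $s$. Hence each lens is visited at
most $1+Cs(T)$ times during $[0,T]$.
Summing over the lenses and using \eqref{eq:s} gives the bound on $\tau_k(T)$.
\end{proof}

\section{Proof of the bounds on the sparsity rate}\label{app:rate}

\subsection{Proof of Theorem~\ref{thm:upper}}

(a) We apply Proposition~\ref{prop:lens} with dilations by powers of $2$, with
$Z_0=\emptyset$, and with $\ell=L/C$. On this quotient, $Z$ is contained in the
set where $Ax$ and $Ax+B\kappa(x)$ are linearly dependent.

If $A$ is not a multiple of the identity, take $\kappa(x)=Kx$ from
Lemma~\ref{lem:gain}(a). This gives (H1). Take $W_0=\log\nu$, where $\nu$ is a
quadratic norm that decays under $A+BK$ at a rate greater than $\alpha$.

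If $A=\lambda I$ with $\lambda\ne0$, then $B$ has rank $n$. Let $S_1,S_2,\dots$
be a basis of the skew-symmetric matrices, and put
$S(r)=\sum_j\cos(2\pi jr/\log2)S_j$. Using a right inverse of $B$, choose
$\kappa$ so that
\[
 Ax+B\kappa(x)=-2\alpha x+S(\log|x|)x .
\]
Take $\nu(x)=|x|$ and $W_0=\log\nu$, so that $FW_0=-2\alpha$.
On $Z$ we have $S(\log|x|)x=0$, because this vector is orthogonal to $x$.
If an orbit spent positive time in $Z$, this identity would hold along the whole
orbit, by analyticity. The orbit would be $e^{-2\alpha t}\xi$, with $S(r)\xi=0$
for all $r$. Then $S_j\xi=0$ for all $j$, which is impossible for $n\ge2$ and
$\xi\ne0$. So (H1) holds.

(b) Suppose that $k(x)=0$ for some $x\neq0$. If $A=0$, then $x$ is an
equilibrium. If $n=1$ and $A>0$, the trajectory from $x$ never comes closer to
the origin. Both contradict stability. Nonzero trajectories never reach the
origin, so the control is always on. \qed

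\subsection{Proof of Theorem~\ref{thm:lower}}

(a) We have $Dk=0$ almost everywhere on $\{k=0\}$, and
$|\tr(B\,Dk)|\le L\|B\|_*$ almost everywhere. The flow preserves null sets. So
by Fubini's theorem and Liouville's formula,
\[
 \det D\Phi_T\ge\exp\bigl(T\tr A-L\|B\|_*\tau_k(T)\bigr)
\]
almost everywhere. On the other hand, $\Phi_T$ maps the unit ball injectively
into the ball of radius $Ce^{-\alpha T}$. Comparing volumes gives
\[
 T\tr A-L\|B\|_*\tau_k(T)\le n\log C-n\alpha T .
\]
Divide by $T$ and let $T\to\infty$.

(b) Use controllable canonical coordinates $x=(y,\dot y)$, which changes $L$
only by a constant factor. Let $P=2\pi/\omega$. Along a nonzero trajectory,
$r=|u|/|x|$ is locally Lipschitz in time and $r\le L$. Since
$|\dot u|\le L|\dot x|$ and $|\dot x|\le C(1+r)|x|$, we have
\[
 \dot r\le C_1L(1+r)
\]
almost everywhere, where $C_1$ depends only on the plant.

Put $h=\log L/(2C_1L)$. We show that, for large $L$, the control is on for more
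than time $h$ in every window of length $4P$. This gives $\rho(k)\ge h/(4P)$.

Suppose the contrary. Since $h<P$, we have $u(t_1)=0$ for some $t_1$ in the
first quarter of the window. On $[t_1,t_1+3P]$, every maximal interval on which
$r>0$ starts from $r=0$ and has length at most $h$. Hence
\[
 1+r\le e^{C_1Lh}=\sqrt L,\qquad \int_{t_1}^{t_1+3P}r\,dt\le h\sqrt L .
\]
The last bound tends to zero as $L\to\infty$. By Gronwall's inequality,
$x(t)/|x(t_1)|$ is uniformly within $o(1)$ of an uncontrolled trajectory on this
interval.

The uncontrolled trajectory crosses the half-line $\Gamma=\{y=0,\ \dot y>0\}$ at
two times in $[t_1+P/2,t_1+5P/2]$ that are $P$ apart. The second crossing is
farther from the origin by the factor $e^{\mu P}>1$.
The half-line $\Gamma$ is transversal to the closed-loop field whatever the
control, because $\dot y>0$ on it.
So for large $L$ the controlled trajectory also makes one turn around the origin
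between two consecutive crossings of $\Gamma$, and the second crossing is
farther out. This arc and the segment of $\Gamma$ between its ends form a Jordan
curve around the origin. The flow crosses the segment outward, so the trajectory
can never return to the interior of the curve. This contradicts $x(t)\to0$.
\qed

\subsection{Proof of Corollary~\ref{cor:con}}

Take $\kappa$, $\nu$, the gauge $W$ and the sparse law $k$ from the proof of
Theorem~\ref{thm:upper}(a), with $\alpha=1$. In both cases of that proof, $\nu$
decays at rate at least one under $\kappa$, and also under some linear gain $K$.

Repeat Step 2 of Lemma~\ref{lem:clf} with this $K$ and with
\[
 U(x)=\inf_y\{G(y)+R\,\nu(x-y)^2\},
\]
dropping the terms $|u|_1+q$ from the estimate. The integrand becomes
$\beta|y(t)|+2R\nu(z(t))^2$, which is at least a positive multiple of
$|x(t)|^2$. So for every $x\in O\setminus\{0\}$ there is $w\in[-1,1]^m$ with
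$U'(x;Ax+Bw)<0$.
Since $G(y)$ is at least a positive multiple of $|y|$, we have $U=R\nu^2$ near
the origin. The partition of unity in Step 3 therefore gives a law $w$ with
values in $[-1,1]^m$ that is smooth on $O\setminus\{0\}$, equals $\kappa$ on
some ball $\{|x|\le r_0\}$, and makes $U$ decrease strictly. This law is
Lipschitz on the compact convex invariant set $\{U\le c\}$, which contains $\K$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one for
$|x|\le1$ and to zero for $|x|\ge2$. On $\{U\le c\}$ use the law
\[
 \chi(x/r)\,k(x)+(1-\chi(x/r))\,w(x).
\]
It is $O(L)$-Lipschitz uniformly in small $r$, and it takes values in $[-1,1]^m$
if $2rL\le1$. On $\{|x|\le r_0\}$ it is a convex combination of $k$ and
$\kappa$, so $\dot W<-1$ there.
A trajectory from $\K$ follows $w$ until $|x|\le2r$. If $r$ is small, it then
remains in $\{|x|\le r_0\}$ and decays exponentially. From some time on it
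follows $k$. Rescaling $L$ by a constant completes the proof. \qed

\section{Proof of the parity criterion}\label{app:parity}

We prove Theorem~\ref{thm:parity}. Clearly (ii) implies (i).

\subsection{Necessity: (i) implies (iii)}

Let $k\in\F$ be directionally differentiable at the origin. The maps
$k_r(x)=k(rx)/r$ have a common Lipschitz constant. So as $r\downarrow0$ they
converge locally uniformly to a homogeneous Lipschitz map $k_0$.
The trajectories of $k_r$ are rescaled trajectories of $k$, and they converge to
those of $k_0$ on bounded time intervals. Hence $k_0\in\F$.

Suppose that (iii) fails. Then $k_0$ never vanishes along some trajectory.
If $n$ is odd and $A$ has no negative real eigenvalue, this is
Proposition~\ref{prop:ray}. If $A=\lambda I$ with $\lambda\ge0$, then $k_0$ has
no zero $v\neq0$ at all, since $e^{\lambda t}v$ would be a trajectory.

Fix $T$. By uniform convergence, for small $r$ the law $k_r$ does not vanish on
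$[0,T]$ along its trajectory from the same initial state. Rescaling gives
$\tau_k(T)=T$. Since $T$ is arbitrary, $\rho(k)=1$.

\subsection{Sufficiency: (iii) implies (ii)}

If $A$ is Hurwitz, take $k=0$. Assume from now on that it is not. By (iii), $A$
is then not a multiple of the identity.

\emph{Case 1: $n\ge4$ is even.} Use Proposition~\ref{prop:lens} on $M=S^{n-1}$,
with $\kappa(x)=Kx$ from Lemma~\ref{lem:gain}(b) and $Z_0=\emptyset$. Let $W_0$
be the logarithm of a quadratic Lyapunov norm. On $Z$ the vectors $x$, $Ax$ and
$(A+BK)x$ are linearly dependent, so the lemma gives (H1). The resulting law is
homogeneous.

\emph{Case 2: $n=2$.} Some nonzero vector in the range of $B$ is not an
eigenvector of $A$. Using only this input direction, we may write the plant as
$\ddot y+a_1\dot y+a_0y=u$. Put $\pi(s)=s^2+a_1s+a_0$ and $s=\dot y/y$. For a
constant $S>0$ let
\[
 f(s)=\bigl(\min\{2S-s,\ s+S\}\bigr)_+,\qquad u=-\ell\,y\,f(s),
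\]
with $u=0$ when $y=0$. This law is odd, piecewise linear, homogeneous and
$O(\ell)$-Lipschitz, and
\[
 \dot s=-\pi(s)-\ell f(s).
\]

Take $S$ so large that $\pi>0$ for $|s|\ge S/2$. The free motion leads from
$s=-S$ through $y=0$ to $s=2S$ in a time $t_S=O(1/S)$. Meanwhile $\dot y$
changes by a factor $1+O(1/S)$, so $|y|$ is multiplied by $1/2+O(1/S)$. Fix $S$
so that this factor is less than $2/3$.

For large $\ell$ we have $\pi+\ell f\ge c(1+\ell f)$ on $[-S,2S]$, with $c>0$
independent of $\ell$. So this interval is crossed in time $O(\log\ell/\ell)$,
during which $y$ changes by a factor $1+o(1)$. Each half-turn thus takes a time
between $t_S$ and $2t_S$, and multiplies $|x|$ by at most $3/4$. This proves
(ii).

\emph{Case 3: $n$ is odd.} Now $n\ge3$ and $A$ has an eigenvalue $\lambda<0$.
Choose coordinates $x=(x_0,\bar x)\in\R\times\R^{n-1}$ in which $(1,0)$ is a
corresponding eigenvector. Then $\dot{\bar x}=\bar A\bar x+\bar Bu$ is a
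controllable system of even order.

If $\bar A$ is not a multiple of the identity, Case 1 or Case 2 gives a law
$k(\bar x)$ for this system. The remaining coordinate satisfies
$\dot x_0=\lambda x_0+O(|\bar x|)$, so it also decays exponentially, at a rate
independent of $L$. This proves (ii).

It remains to treat $\bar A=\mu I$. Here $\mu\ge0$, because $A$ is not Hurwitz,
so we may assume that $A=\operatorname{diag}(\lambda,\mu I)$. Let $b^\top$ be
the first row of $B$. By controllability, $b\ne0$ and $\bar B$ has a right
inverse $R$. We can arrange that $b^\top R\ne0$. Indeed, if $b^\top R=0$, then
$b^\top\eta\ne0$ for some $\eta\in\ker\bar B$, and we add $\eta$ to a column of
$R$.

Choose a Hurwitz matrix $\bar F$ without real eigenvalues such that
$(b^\top R,\bar F)$ is observable. A companion matrix in a suitable basis will
do. Put $\kappa(x)=R(\bar F-\mu I)\bar x$. The closed loop
\[
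 \dot x_0=\lambda x_0+b^\top R(\bar F-\mu I)\bar x,\qquad
 \dot{\bar x}=\bar F\bar x
\]
is stable. So $FW_0<-\alpha$ on $M=S^{n-1}$ for some gauge $W_0$ and some
$\alpha\in(0,|\lambda|)$.

A point of $Z$ is a real eigenvector of the linear map
$\vartheta A+(1-\vartheta)B\kappa$ for some $\vartheta\in[0,1]$. For
$\vartheta<1$ this forces $\bar x=0$, because $\bar F$ has no real eigenvalue.
For $\vartheta=1$ it means that $\bar x=0$ or $x_0=0$. Thus $Z$ is the disjoint
union of $Z_0=\{\bar x=0\}$ and $Z_1=\{x_0=0\}$.

On $Z_0$ we have $X=Y=0$ and $XW_0=\lambda$, so (H0) holds. If an orbit spent
positive time in $Z_1$, then $x_0\equiv0$ by analyticity, and so
$b^\top R(\bar F-\mu I)\bar x\equiv0$. Observability and the invertibility of
$\bar F-\mu I$ would give $\bar x\equiv0$, which is impossible. So (H1) holds,
and Proposition~\ref{prop:lens} gives (ii). \qed

\end{document}
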